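# Round Complexity of Multi-Agent Sharing When Only Some Agents Know the Coupling Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known linear rates for decentralized sharing problems with a general convex coupling function assume that every agent knows this function. This work measures the cost of restricting it to a subset of the agents, called holders. We consider smooth strongly-convex local costs, full-row-rank local matrices, and span algorithms with unrestricted local computation and message sizes. Rates are asymptotic and uniform in the dimension. For one holder, we find the optimal rate per communication round exactly, on every graph. It solves a scalar equation in the distances to the holder. For any set of holders and condition number $\kappa\ge2$, the same equation gives the optimal time constant up to an additive $O(\sqrt{\kappa\chi})$, where $1/\chi$ is the spectral gap. On bounded-degree expanders, a rate independent of the network size is therefore possible if and only if a constant fraction of the agents are holders. We also give a six-agent network on which, for $\kappa\le1.1$, linear inequality constraints are strictly harder than linear equality constraints.

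## I. Introduction

A network of $K$ agents, in which messages cross one edge per round, seeks the solution $w^\star=\mathrm{col}\{w_k^\star\}$ of the sharing problem
$$\min_{w_1,\dots,w_K}\ \sum_{k=1}^K J_k(w_k)+g\Big(\sum_{k=1}^K B_kw_k\Big).\tag{1}$$
The cost $J_k:\mathbb R^{Q_k}\to\mathbb R$ and the matrix $B_k\in\mathbb R^{E\times Q_k}$ are private to agent $k$. The function $g$ is convex and may be non-smooth.

Alghunaim, Yan and Sayed [1] proved that their algorithm PED² converges linearly when the costs are smooth and strongly-convex and each $B_k$ has full row rank. It reduces the error by a constant factor every $O(\kappa+\chi)$ rounds, where $\kappa$ is the condition number of the dual problem and $1/\chi$ is the spectral gap of the network. This rate has no further dependence on $K$.

Their method requires every agent to evaluate the proximal operator of $g^*$. In regression over distributed features, however, $g$ contains the labels, which often belong to one party. In resource allocation, $g$ may describe constraints that only an operator knows. We ask how much of the result in [1] survives when only a nonempty set $S$ of *holders* can access $g$.

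**Literature Review.** With $g$ known to all agents, Li and Lau [2] accelerate the rate of [1] to $\sqrt{\kappa\chi}$ up to logarithms. Yarmoshik et al. [3] obtain optimal orders for coupled equality constraints. In consensus optimization, a non-smooth term common to all agents permits linear [4] and accelerated [5] rates, while different non-smooth terms at different agents rule out linear rates in the worst case [4]. A single term held by some of the agents lies between these two cases.

The lower bounds in [3], [6], [7] split Nesterov's quadratic chain [9] between distant groups of agents. They are tight up to constants on chosen graphs. Routing everything through a master gives the order $\sqrt\kappa$ times the diameter [7]. Closest to our logarithmic penalty is the work of Yarmoshik and Klimenko [8], where a logarithm of $K$ arises from non-uniform convexity on time-varying graphs. Here the graph is fixed and all agents have the same constants.

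Our algorithms build on the Peaceman–Rachford contraction estimate [10] and on Chebyshev gossip [7]. Two further ideas are borrowed. Delays are handled by exchanging wave variables, as in [11], [12]. Averages are tracked by a form of dynamic consensus [13] arranged as an all-pass filter [14].

**Contribution.** Let $\tau^\star$ be the optimal asymptotic number of rounds per factor $e$ in the error, for the problems and span algorithms defined in Section II. Let $d_k$ be the distance from agent $k$ to $S$, and let $\mathsf N(d)$ be the positive solution $\tau$ of
$$\boxed{\ \frac{\kappa-1}{K}\sum_{k=1}^K\sinh^2\!\Big(\frac{d_k}{\tau}\Big)=1\ }\tag{2}$$
with $\mathsf N(0)=0$. We prove the following.

1. On every graph and for every $S$, $\tau^\star\ge\mathsf N(d)$. Equality holds for one holder (Theorems 1 and 2).
2. For every $S$ and $\kappa\ge2$, $\tau^\star\le\mathsf N(d)+O(\sqrt{\kappa\chi})$. On bounded-degree expanders with $|S|\le K/2$, this gives $\tau^\star=\Theta(\sqrt\kappa\log(K/|S|))$ (Theorem 3 and Corollary 1).
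3. For every graph and every $S$, a min–max recursion gives the exact leading term of $\tau^\star$ as $\kappa\to1$. It shows that quadratic instances are not always the hardest ones (Theorem 4 and Example 1).

**Notation.** We write $f^*$ for the conjugate of $f$, and $\mathrm{prox}_{f}(x)=\arg\min_u f(u)+\frac12\|u-x\|^2$. The graph distance is $\mathrm{dist}$, and $D=\max_kd_k$. The all-ones vector is $\mathbb 1$. A $K\times K$ matrix acts blockwise on stacked vectors. Logarithms are natural, and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

## II. Dual Reformulation and Algorithm Class

We keep the conditions under which [1] proves linear convergence.

**Assumption 1 (Objective Functions).** Each $J_k$ is $\delta$-smooth and $\nu$-strongly-convex, and $\underline\sigma^2I\le B_kB_k^{\mathsf T}\le\bar\sigma^2I$, where $\nu,\underline\sigma>0$. The function $g$ is proper, closed and convex. The condition number $\kappa=\delta\bar\sigma^2/(\nu\underline\sigma^2)$ exceeds one.

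**Assumption 2 (Network).** The graph is undirected and connected, with $K\ge2$. The matrix $A$ is symmetric and doubly-stochastic, and its off-diagonal entries vanish outside the edges. Its second largest eigenvalue is $1-1/\chi<1$. In particular, $\chi\ge1/2$.

Both assumptions hold throughout. Since $[B_1\cdots B_K]$ is onto, Fenchel duality [15, Cor. 31.2.1] reduces (1) to
$$\min_y\ \sum_{k=1}^KF_k(y)+g^*(y),\qquad F_k(y)=J_k^*(-B_k^{\mathsf T}y).\tag{3}$$
Each $F_k$ is $\mu$-strongly-convex and $(\mu+\beta)$-smooth, where
$$\mu=\underline\sigma^2/\delta,\qquad \beta=(\kappa-1)\mu .$$
Let $y^\star$ solve (3). The map $w_k(y)=\arg\min_w J_k(w)+y^{\mathsf T}B_kw$ is $(\bar\sigma/\nu)$-Lipschitz. It satisfies $\nabla F_k(y)=-B_kw_k(y)$ and $w_k(y^\star)=w_k^\star$.

We use the span model of [3], [7], with no limit on local computation.

**Definition 1 (Span Algorithms).** Let $\mathcal Y_{k,-1}=\{0\}$. For each round $i\ge0$, let $\mathcal Y_{k,i}\subseteq\mathbb R^E$ and $\mathcal W_{k,i}\subseteq\mathbb R^{Q_k}$ be the smallest subspaces such that:

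- $\mathcal Y_{k,i}$ contains $\mathcal Y_{l,i-1}$ for $l=k$ and for every neighbor $l$ of $k$;
- $B_k^{\mathsf T}\mathcal Y_{k,i}\subseteq\mathcal W_{k,i}$, $\ B_k\mathcal W_{k,i}\subseteq\mathcal Y_{k,i}$, and $\nabla J_k(\mathcal W_{k,i})\subseteq\mathcal W_{k,i}$;
- if $k\in S$, then $\mathrm{prox}_{\eta g^*}(\mathcal Y_{k,i})\subseteq\mathcal Y_{k,i}$ for all $\eta>0$.

In round $i$, agent $k$ outputs some $w_{k,i}\in\mathcal W_{k,i}$.

Agents may thus exchange any number of vectors, but not a description of $g$. The graph, the set $S$ and the constants in Assumption 1 are public. PED² is a span algorithm when all agents are holders.

The subspaces are closed, so they contain the limits of local gradient and proximal-gradient iterations. Hence agent $k$ can evaluate $w_k(\cdot)$ and proximal operators of $F_k$, and a holder can do the same for $F_k+g^*$.

**Definition 2 (Optimal Time Constant).** Fix the graph, $S$ and the constants in Assumption 1. Then $\tau^\star$ is the infimum of all $\tau>0$ for which some span algorithm and some constant $C$ satisfy
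$$\|w_{k,i}-w_k^\star\|\le Ce^{-i/\tau}\big(\|w^\star\|+\|y^\star\|\big)\tag{4}$$
for all $k$ and $i$, and for all instances of all dimensions.

The factor $\gamma$ in [1] corresponds to $e^{-2/\tau}$.

Equation (2) defines $\mathsf N(x)$ for any $x\in\mathbb R^K$. Since $\sinh^2$ is even and convex, $\mathsf N$ is a norm, and it is nondecreasing in each $|x_k|$. A direct calculation and the bound $\sinh^2x\ge x^2$ give
$$\mathsf N(\mathbb 1)=\frac{2}{\log(1/q)}\le\sqrt\kappa,\qquad \mathsf N(x)\ge\Big(\frac{\kappa-1}{K}\sum_kx_k^2\Big)^{1/2}.\tag{5}$$
For fixed $x\ne0$, the ratio of the two sides of the last inequality tends to one as $\kappa\to\infty$.

## III. Hard Instances

Both of our lower bounds use the following local data. Take $Q_k=E$, and give each agent a collection of disjoint pairs $\{\alpha,\alpha'\}$ of coordinates. Let $\Pi_k$ be the orthogonal projector onto the span of the corresponding differences $e_\alpha-e_{\alpha'}$ of basis vectors. Set
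$$B_k=\underline\sigma I+(\bar\sigma-\underline\sigma)\Pi_k,\qquad J_k(w)=\tfrac12w^{\mathsf T}\big(\delta I-(\delta-\nu)\Pi_k\big)w .$$
These data satisfy Assumption 1, and
$$F_k(y)=\frac\mu2\|y\|^2+\frac\beta4\sum_{\text{pairs of }k}(y_\alpha-y_{\alpha'})^2,\tag{6}$$
$$w_k^\star=-\Big(\frac{\underline\sigma}{\delta}(I-\Pi_k)+\frac{\bar\sigma}{\nu}\Pi_k\Big)y^\star.\tag{7}$$

**Lemma 1 (Release Times).** *Assign to each coordinate an integer release time at each agent. Let $V_{k,i}$ be spanned by the coordinates whose release time at $k$ is at most $i$. Suppose that:*

*(a) the release times of a coordinate at neighboring agents differ by at most one;*

*(b) coordinates paired by agent $k$ have equal release times at $k$;*

*(c) $\mathrm{prox}_{\eta g^*}(V_{k,i})\subseteq V_{k,i}$ for all $k\in S$, $i\ge0$ and $\eta>0$.*

*If the release time of $\alpha$ at $k$ exceeds $i$, then every span algorithm has*
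$$\|w_{k,i}-w_k^\star\|\ge(\underline\sigma/\delta)\,|y_\alpha^\star| .$$

*Proof.* By (a), $V_{l,i-1}\subseteq V_{k,i}$ for $l=k$ and for its neighbors. By (b), $V_{k,i}$ is invariant under $\Pi_k$, hence under $B_k$, $B_k^{\mathsf T}$ and $\nabla J_k$. Together with (c), induction gives $\mathcal Y_{k,i},\mathcal W_{k,i}\subseteq V_{k,i}$.

The error is therefore at least the norm of the projection of $w_k^\star$ onto $V_{k,i}^\perp$. This projection commutes with the symmetric matrix in (7), whose eigenvalues are at least $\underline\sigma/\delta$. ∎

**Theorem 1 (Lower Bound).** *For every graph and every $S$, $\tau^\star\ge\mathsf N(d)$. This remains true if the costs are quadratic and $g$ is a linear function restricted to a subspace.*

*Proof.* See Appendix A. ∎

The instance has two families of coordinates, one traveling away from the holders and one toward them. Each agent pairs the coordinates that reach it in the same round. In this way agents at all distances contribute to a single instance.

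## IV. Decentralized Strategies

### A. Local Step

A distant agent is consulted with a long delay, so its update must contract more. We arrange this by moving strong convexity from near agents to far ones.

Let $h\in\mathbb R^K$ be nonnegative and nonzero, and put $\theta=1/\mathsf N(h)$. Define
$$\hat F_k(y)=F_k(y)+\tfrac12\big(\beta\sinh^2(\theta h_k)-\mu\big)\|y\|^2,\qquad c_k=\tfrac\beta2\sinh(2\theta h_k).\tag{8}$$
By (2), $\sum_k\hat F_k=\sum_kF_k$. Write $c=\sum_kc_k$ and $\|a\|_c^2=\sum_kc_k\|a_k\|^2$. When $h_k>0$, let
$$\mathcal R_k(b)=2\,\mathrm{prox}_{\hat F_k/c_k}(b)-b,$$
$$a_k^\star=y^\star-\nabla\hat F_k(y^\star)/c_k,\qquad b_k^\star=2y^\star-a_k^\star .$$

**Lemma 2 (Contraction).** *If $h_k>0$, then $\mathcal R_k$ is $e^{-2\theta h_k}$-Lipschitz and $\mathcal R_k(b_k^\star)=a_k^\star$.*

*Proof.* We have $y=\mathrm{prox}_{\hat F_k/c_k}(b)$ exactly when $b=y+u$ with $u=\nabla\hat F_k(y)/c_k$. In that case $\mathcal R_k(b)=y-u$, which gives the second claim.

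The function $\hat F_k$ is $\beta\sinh^2(\theta h_k)$-strongly-convex and $\beta\cosh^2(\theta h_k)$-smooth. These constants have product $c_k^2$ and sum $\beta\cosh(2\theta h_k)$. Let $\tilde y,\tilde u$ be the differences produced by two inputs. Then [9, Thm. 2.1.12] gives
$$2\tilde u^{\mathsf T}\tilde y\ge\tanh(2\theta h_k)\big(\|\tilde y\|^2+\|\tilde u\|^2\big).$$
This is equivalent to $\|\tilde y-\tilde u\|^2\le e^{-4\theta h_k}\|\tilde y+\tilde u\|^2$. ∎

### B. One Holder

Let $S=\{s\}$ and $h=d$. Then $c_s=0$, and $H=g^*+\hat F_s$ is convex. For $k\ne s$, set $a_{k,t}=0$ when $t<2d_k$. Repeat for $t\ge0$:
$$\begin{aligned}
y_t&=\mathrm{prox}_{H/c}\Big(\frac1c\sum_{k\ne s}c_ka_{k,t}\Big),\\
b_{k,t}&=2y_t-a_{k,t},\\
a_{k,t+2d_k}&=\mathcal R_k(b_{k,t}).
\end{aligned}\tag{9}$$
The holder computes $y_t$ in round $t$ and sends it down a shortest-path tree. Agent $k$ receives it in round $t+d_k$ and outputs $w_k(y_t)$. Its reply reaches the holder in round $t+2d_k$. Replies with the same index are summed on the way, so each tree edge carries one vector per round in each direction.

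### C. Several Holders

With several holders, we replace the exact average in (9) by a tracked one. Assume $\kappa\ge2$, and take
$$m=\lceil2\sqrt\chi\rceil,\qquad T=2m,\qquad R=4T,\qquad h=d+R\mathbb 1 .$$
Since $h_k\ge R$ and $\kappa\ge2$, equation (2) gives
$$\sinh(\theta R)\le1,\qquad\text{hence}\qquad e^{\theta T}\le(1+\sqrt2)^{1/4}<5/4.\tag{10}$$
Let $P$ be the weighted average, $(Pa)_k=\frac1c\sum_lc_la_l$. It is an orthogonal projector for $\|\cdot\|_c$.

We use the standard Chebyshev bound. For $0<u\le v$ and each integer $j\ge0$, some polynomial $\psi$ of degree at most $j$ satisfies
$$\psi(0)=1,\qquad |\psi|\le2e^{-2ju/v}\ \text{ on }[u^2,v^2].\tag{11}$$

**Lemma 3 (Weighted Gossip).** *Let $(\Delta f)_k=\sum_lA_{kl}\sqrt{c_l/c_k}\,(f_k-f_l)$. There is a polynomial $M$ in $\Delta$, of degree at most $m$, that is self-adjoint for $\|\cdot\|_c$, satisfies $M\mathbb 1=\mathbb 1$, and has its other $K-1$ eigenvalues in $[-\frac15,\frac15]$.*

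*Proof.* For $x\ge R$, the derivative of $\log\sinh(2\theta x)$ is at most $2\theta\coth(2\theta R)$. This is below $2/R$, because $z\coth z$ is increasing and is less than $1.9$ at $z=2\,\mathrm{arsinh}\,1$. Hence $\varepsilon_{kl}=\frac14\log(c_l/c_k)$ satisfies $|\varepsilon_{kl}|\le1/(2R)$ on every edge.

The matrix $\Delta$ is self-adjoint for $\|\cdot\|_c$. In the variables $\xi_k=\sqrt{c_k}f_k$, its quadratic form is
$$\sum_{k<l}A_{kl}\big(e^{\varepsilon_{kl}}\xi_k-e^{-\varepsilon_{kl}}\xi_l\big)^2 .$$
By the triangle inequality, the square root of this form differs from $(\xi^{\mathsf T}(I-A)\xi)^{1/2}$ by at most $\sqrt2(e^{1/(2R)}-1)\|\xi\|\le\|\xi\|/R$.

Now $\Delta\mathbb 1=0$ and $R\ge\max\{16,16\sqrt\chi\}$. By the Courant–Fischer theorem, the square roots of the other eigenvalues of $\Delta$ lie in $[\frac{15}{16}\chi^{-1/2},\frac32]$. Apply (11) with $j=m$, and note that $2e^{-5/2}<1/5$. ∎

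For a sequence $u=(u_t)_{t\ge0}$ of stacked vectors, define $x=\mathcal Fu$ by
$$x_t=M(x_{t-T}+u_t)-u_{t-T},\tag{12}$$
where terms with negative index are zero. This filter tracks $(2P-I)u$. Set $a_{k,t}=0$ for $t<2d_k+2T$, and run:
$$\begin{aligned}
x&=\mathcal Fa,\\
y_{k,t}&=\mathrm{prox}_{g^*/c}\big(\tfrac12(a_{k,t}+x_{k,t})\big),\\
b&=\tfrac12(2y-a)+\tfrac12\mathcal F(2y-x),\\
a_{k,t+2d_k+2T}&=\mathcal R_k(b_{k,t}).
\end{aligned}\tag{13}$$
The proximal step of agent $k$ is evaluated by its nearest holder. The agent outputs $w_k(y_{k,t})$ for the latest available $t$.

Agent $k$ obtains these quantities in the following rounds.

| Quantity | Round |
|---|---|
| $a_{k,t}$ | $t+D-d_k$ |
| $x_{k,t}$ | $t+D-d_k+T$ |
| $y_{k,t}$ | $t+D+d_k+T$ |
| $b_{k,t}$ | $t+D+d_k+2T$ |

Indeed, the offsets $\pm d_k$ of neighbors differ by at most one. A product with $\Delta$ therefore takes two rounds, and a product with $M$ takes $T$. The last row is exactly the round in which $a_{k,t+2d_k+2T}$ is due. Unlike (9), this strategy may send many vectors over an edge in one round.

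## V. Linear Convergence Results

**Theorem 2 (Exact Rate for One Holder).** *If $|S|=1$, then on every graph and for every $\kappa>1$, strategy (9) satisfies (4) with $\tau=\mathsf N(d)$. Consequently,*
$$\tau^\star=\mathsf N(d).$$

**Theorem 3 (Any Set of Holders).** *If $\kappa\ge2$, strategy (13) satisfies (4) with $\tau=\mathsf N(d+R\mathbb 1)$. Consequently, for every graph and every $S$,*
$$\mathsf N(d)\ \le\ \tau^\star\ \le\ \mathsf N(d)+8\lceil2\sqrt\chi\rceil\sqrt\kappa .\tag{14}$$

*Proof.* See Appendix B for both theorems. ∎

When all agents are holders, (14) reduces to the known order $\sqrt{\kappa\chi}$. Up to a term of that order, restricting access to $g$ costs $\mathsf N(d)$, with coefficient one.

**Remark 1 (Role of the Topology).** With one holder, edges outside a shortest-path tree cannot improve the worst-case rate. For large $\kappa$, the rate is governed by the root-mean-square distance, which can be far below the diameter. For example, place the holder at the center of a star and extend one ray to length $\lfloor K^{1/3}\rfloor$. As $\kappa\to\infty$, we get $\tau^\star\le(\sqrt2+o(1))\sqrt\kappa$, whereas the master-based bound is of order $K^{1/3}\sqrt\kappa$.

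**Corollary 1 (Number of Holders).** *Let $\kappa\ge2$. On every graph, with an absolute constant,*
$$\tau^\star=O\big(\sqrt{\kappa\chi}\,\log(2K/|S|)\big).$$
*On graphs with bounded degree and bounded $\chi$, every $S$ with $|S|\le K/2$ has*
$$\tau^\star=\Theta\big(\sqrt\kappa\,\log(K/|S|)\big),$$
*and $\tau^\star/\mathsf N(d)\to1$ as $K/|S|\to\infty$, uniformly in $\kappa$.*

*Proof.* We bound the distances by the polynomial argument of [16]. By (11), some polynomial in $A$ of degree at most $j$ is within $2e^{-j/\sqrt\chi}$ of $\mathbb 1\mathbb 1^{\mathsf T}/K$ in operator norm. Its entries between $S$ and $U_j=\{k:d_k>j\}$ vanish. Testing it on the indicator vectors of these two sets gives
$$|U_j|/K\le4(K/|S|)\,e^{-2j/\sqrt\chi}.$$
Put $j_0=\lceil\frac12\sqrt\chi\log(4K/|S|)\rceil$ and $z_k=(d_k-j_0)_+$. The fraction of agents with $z_k>j$ is at most $e^{-2j/\sqrt\chi}$. Hence $\frac1K\sum_k\sinh^2\big(z_k/(C\sqrt\chi)\big)\le1$ for an absolute constant $C$.

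For $\kappa\ge2$ we have $(\kappa-1)\sinh^2(x/\sqrt{\kappa-1})\le\sinh^2x$, so $\mathsf N(z)\le C\sqrt{\kappa\chi}$. The upper bound follows from $\mathsf N(d)\le j_0\sqrt\kappa+\mathsf N(z)$ and (14).

If all degrees are at most $\Gamma$, then at most $|S|(\Gamma+1)^j$ agents have $d_k\le j$. For $|S|\le K/2$, at least half of the agents therefore have
$$d_k\ge1+\big\lfloor\log_{\Gamma+1}\big(K/(2|S|)\big)\big\rfloor .$$
The remaining claims follow from (5) and (14). ∎

## VI. Inequality Versus Equality Constraints

For one holder, Theorems 1 and 2 show that linear equality constraints are already a worst case. This can fail for several holders.

Consider an iteration in which some holder must collect a contribution from every agent before it can answer. The earliest round in which agent $k$ can have the $n$-th answer obeys
$$\pi_k^0=0,\qquad \pi_k^{n+1}=\min_{s\in S}\Big[\max_l\big(\pi_l^n+\mathrm{dist}(l,s)\big)+\mathrm{dist}(s,k)\Big].\tag{15}$$
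This is a min–max recursion in the sense of [17]. It is monotone and commutes with adding constants, so $\max_k\pi_k^n$ is subadditive in $n$. Also, $\pi^n$ changes by at most one across an edge. Hence $\pi_k^n/n$ converges to a limit $\Lambda\ge1$ that does not depend on $k$.

Call $g$ *quadratic* if it is a convex quadratic function restricted to an affine subspace. This includes all linear equality constraints. Let $\tau^\star_{\rm quad}$ be the optimal time constant when $g$ is quadratic and the local data range over Assumption 1.

**Theorem 4 (Well-Conditioned Problems).** *For every graph, every $S$ and every $\kappa>1$,*
$$\frac{\Lambda}{\log(K/q)}\le\tau^\star\le\frac{\Lambda}{\log(1/q)}.\tag{16}$$
*In particular, $\tau^\star\log(1/q)\to\Lambda$ as $\kappa\to1$. The lower bound holds already when $g$ is the indicator function of a polyhedron. In contrast,*
$$\tau_{\rm quad}^\star\le\frac{\Lambda_0}{\log(1/q)},\qquad \Lambda_0=\max_{k,l}\,\min_{s\in S}\big[\mathrm{dist}(l,s)+\mathrm{dist}(s,k)\big].\tag{17}$$

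*Proof.* See Appendix C. ∎

**Example 1 (Six Agents).** Let three holders form a triangle. For each side, add a non-holder adjacent to its two endpoints. Any two agents are joined by a walk of length at most two that visits a holder, and $\Lambda_0=2$.

Each holder is at distance two from one non-holder. Thus one step of (15) maps $d$ to $d+3\cdot\mathbb 1$, and $\Lambda=3$. Theorem 4 gives
$$\tau^\star_{\rm quad}\le\frac2{\log(1/q)}<\frac3{\log(6/q)}\le\tau^\star\qquad\text{whenever }q<\tfrac1{36}.$$
This range includes $1<\kappa\le1.1$. The ratio of the two bounds tends to $3/2$ as $\kappa\to1$. On this network and in this range, no family of quadratic instances can give a tight lower bound.

## VII. Conclusion

Linear convergence for the sharing problem survives when only some agents know the coupling function. The independence of the rate from the network size, which PED² enjoys, does not. For span algorithms, equation (2) gives the optimal time constant exactly for one holder, and up to an additive $O(\sqrt{\kappa\chi})$ for any set of holders when $\kappa\ge2$. The exact value for several holders at a fixed $\kappa$ remains open, as does the question of whether the separation in Example 1 persists for large $\kappa$.

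## Appendix A: Proof of Theorem 1

We may assume $d\ne0$. Let $\theta=1/\mathsf N(d)$, fix a round $i$, and put $N=i+1$. The vector $y$ has coordinates $p_j$ and $r_j$ for $1-2D\le j\le N$.

At agent $k$, release $p_j$ at time $j+d_k$ and $r_j$ at time $j-d_k$. Agent $k$ pairs $p_j$ with $r_{j+2d_k}$ whenever both exist. Conditions (a) and (b) of Lemma 1 hold.

Let $g^*$ be the indicator function of the affine set
$$\{\,y:\ p_j=r_j\text{ for all }j,\quad p_j=e^{-\theta j}\text{ for }j\le0\,\}.$$
Then $g$ is a linear function restricted to a subspace. The proximal operator of $g^*$ averages $p_j$ and $r_j$ for $j\ge1$, and resets them for $j\le0$. At a holder both are released at time $j$, so (c) holds.

Let $x_j$ be the common value of $p_j$ and $r_j$ in $y^\star$. By (6), the optimality conditions are, for $1\le j\le N$,
$$(\mathcal Hx)_j:=2K\mu x_j+\frac\beta2\sum_k(x_j-x_{j-2d_k})+\frac\beta2\sum_{k:\,j+2d_k\le N}(x_j-x_{j+2d_k})=0.$$
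Substitute $z_j=e^{-\theta j}$ for $x_j$. The terms missing from the last sum are nonnegative, so (2) gives
$$(\mathcal Hz)_j\le2z_j\Big(K\mu-\beta\sum_k\sinh^2(\theta d_k)\Big)=0 .$$
The difference $z-x$ vanishes for $j\le0$. If it had a positive maximum at some $j\ge1$, then $(\mathcal H(z-x))_j>0$, a contradiction. Hence $x_N\ge e^{-\theta N}$.

Lemma 1, applied to $p_N$ at a holder $s$, now gives
$$\|w_{s,i}-w_s^\star\|\ge(\underline\sigma/\delta)\,e^{-\theta(i+1)} .$$
Let $y^0$ be the feasible point that vanishes for $j\ge1$. Comparing objective values gives $\|y^\star\|\le\sqrt\kappa\,\|y^0\|$. Together with (7), this bounds $\|w^\star\|+\|y^\star\|$ independently of $i$. Letting $i\to\infty$ shows that (4) forces $\tau\ge1/\theta$. ∎

## Appendix B: Proofs of Theorems 2 and 3

A tilde denotes the deviation of a quantity from its starred value. We write $O_\star$ for any quantity bounded by $C(\|w^\star\|+\|y^\star\|)$, where $C$ depends neither on the instance nor on time. Since $\nabla F_k(y^\star)=-B_kw_k^\star$, we have $\|a^\star\|_c=O_\star$. An agent outputs zero until its first estimate arrives.

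*Proof of Theorem 2.* Optimality in (3) gives
$$y^\star=\mathrm{prox}_{H/c}\Big(\frac1c\sum_{k\ne s}c_ka_k^\star\Big).$$
Let $v_t=\frac1c\sum_{k\ne s}c_k\tilde a_{k,t}$. The proximal operator is firmly nonexpansive, so $\|\tilde y_t\|^2\le\tilde y_t^{\mathsf T}v_t$. Therefore
$$\|\tilde b_t\|_c^2=\|\tilde a_t\|_c^2+4c\big(\|\tilde y_t\|^2-\tilde y_t^{\mathsf T}v_t\big)\le\|\tilde a_t\|_c^2.\tag{18}$$
By Lemma 2,
$$e^{2\theta(t+2d_k)}\|\tilde a_{k,t+2d_k}\|^2\le e^{2\theta t}\|\tilde b_{k,t}\|^2 .$$
Multiply by $c_k$ and sum over $k\ne s$ and $0\le t\le n-2d_k$. Adding the initial terms and using $d_k\ge1$ and (18), we get
$$\sum_{t=0}^ne^{2\theta t}\|\tilde a_t\|_c^2\le C_0+\sum_{t=0}^{n-1}e^{2\theta t}\|\tilde a_t\|_c^2,\qquad C_0=\sum_{k\ne s}c_k\|a_k^\star\|^2\sum_{t=0}^{2d_k-1}e^{2\theta t}.$$
Hence $c\|\tilde y_n\|^2\le\|\tilde a_n\|_c^2\le C_0e^{-2\theta n}$, where $\sqrt{C_0}=O_\star$. The maps $w_k(\cdot)$ are Lipschitz and the outputs lag by at most $D$ rounds, so (4) holds with $\tau=1/\theta$. Theorem 1 gives the matching lower bound. ∎

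For Theorem 3, fix a horizon $n$ and write
$$|u|^2=\sum_{t=0}^ne^{2\theta t}\|u_t\|_c^2,\qquad U=2P-I,\qquad G=e^{2\theta T}.$$

**Lemma 4 (Filter Gain).** *For every sequence $u$ and every constant sequence $u^\star$,*
$$|\mathcal Fu-Uu^\star|\le G\,|u-u^\star|+C\|u^\star\|_c ,$$
*where $C$ does not depend on $n$, $E$, $u$ or $u^\star$.*

*Proof.* Decompose along the orthogonal eigenspaces of $M$. On the range of $P$, both $\mathcal F$ and $U$ are the identity. On any other eigenspace, $U=-I$ and the eigenvalue $\lambda$ of $M$ satisfies $|\lambda|\le1/5$.

On such an eigenspace, $\mathcal F$ multiplies the generating function $\sum_tu_tz^t$ by $(\lambda-\zeta)/(1-\lambda\zeta)$, where $\zeta=z^T$. On the circle $|z|=e^\theta$, we have $|\lambda\zeta|\le1/4$ by (10). Thus the multiplier has no pole on or inside this circle, and on it
$$\Big|\frac{\lambda-\zeta}{1-\lambda\zeta}\Big|^2=1+\frac{(|\zeta|^2-1)(1-\lambda^2)}{|1-\lambda\zeta|^2}\le1+2(|\zeta|^2-1)\le|\zeta|^4=G^2 .$$
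Parseval's identity and causality give $|\mathcal F(u-u^\star)|\le G|u-u^\star|$.

On the same eigenspace, (12) gives $(\mathcal Fu^\star)_t-Uu^\star=(1+\lambda)\lambda^{\lfloor t/T\rfloor}u^\star$. Since $|\lambda|e^{\theta T}\le1/4$, this sequence has weighted norm at most $C\|u^\star\|_c$. ∎

*Proof of Theorem 3.* Identify $y^\star$ with its $K$ stacked copies, and put $x^\star=Ua^\star$. Then $\frac12(a^\star+x^\star)=Pa^\star$. By optimality in (3), $\mathrm{prox}_{g^*/c}$ maps each block of $Pa^\star$ to $y^\star$. Moreover,
$$U(2y^\star-x^\star)=2y^\star-a^\star=b^\star .$$
Firm nonexpansiveness, applied to each $k$ and $t$, gives
$$|2\tilde y-\tilde a|^2+|2\tilde y-\tilde x|^2\le|\tilde a|^2+|\tilde x|^2 .$$
Lemma 4 gives $|\tilde x|\le G|\tilde a|+O_\star$. Applying it again, and using $G\ge1$,
$$\begin{aligned}
|\tilde b|&\le\tfrac G2\big(|2\tilde y-\tilde a|+|2\tilde y-\tilde x|\big)+O_\star\\
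&\le G\big(\tfrac12|\tilde a|^2+\tfrac12|\tilde x|^2\big)^{1/2}+O_\star\ \le\ G^2|\tilde a|+O_\star .
\end{aligned}$$
In the last step of (13), the delay multiplies the weighted error of agent $k$ by $e^{\theta(2d_k+2T)}$. The contraction multiplies it by at most $e^{-2\theta(d_k+4T)}$. Hence
$$|\tilde a|\le e^{-6\theta T}|\tilde b|+O_\star\le e^{-2\theta T}|\tilde a|+O_\star .$$
It follows that $|\tilde a|$, $|\tilde x|$ and $|\tilde y|$ are $O_\star$, uniformly in $n$. So $\|\tilde y_n\|_c\le e^{-\theta n}O_\star$.

The outputs lag by at most $2D+T$ rounds, which proves (4) with $\tau=1/\theta=\mathsf N(d+R\mathbb 1)$. The triangle inequality for $\mathsf N$, together with (5) and Theorem 1, gives (14). ∎

## Appendix C: Proof of Theorem 4

*Upper bounds.* Take $h=\mathbb 1$ in (8). All $c_k$ are then equal, and each $\mathcal R_k$ is $q$-Lipschitz by (5) and Lemma 2. Starting from zero, iterate
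$$y_{n+1}=\mathrm{prox}_{g^*/c}\Big(\frac1K\sum_la_{l,n}\Big),\qquad a_{k,n+1}=\mathcal R_k(2y_{n+1}-a_{k,n}).$$
The calculation in (18) gives $\|\tilde a_{n+1}\|_c\le q\|\tilde a_n\|_c$, so $\|\tilde y_{n+1}\|\le q^nO_\star$. Let all vectors be flooded, and let each holder evaluate $y_{n+1}$ as soon as it can. Agent $k$ then has $y_n$ and $a_{k,n}$ by round $\pi_k^n$. This proves the upper bound in (16).

If $g$ is quadratic, the proximal operator is affine, so
$$y_{n+1}=\frac1K\sum_l\mathrm{prox}_{g^*/c}(a_{l,n}).$$
Each term can travel from $l$ to $k$ through the holder that is best for that pair. One iteration then takes $\Lambda_0$ rounds, which proves (17).

*A convex gate.* On $\mathbb R^{K+1}$, define
$$\phi(x)=\sum_jx_j-2\min_jx_j\quad\text{if }x\ge0,\qquad\phi(x)=+\infty\quad\text{otherwise}.$$
This function is convex, polyhedral and positively homogeneous. We claim that
$$\mathrm{prox}_{\eta\phi}(v)=(v-\eta\mathbb 1)_+\quad\text{if at least two entries of }v\text{ are zero}.\tag{19}$$
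Suppose $v_{j'}=v_{j''}=0$ with $j'\ne j''$. Let $\phi_0(x)=\sum_{j\ne j',j''}x_j$ for $x\ge0$, and $\phi_0(x)=+\infty$ otherwise. Then $\phi\ge\phi_0$ everywhere, with equality at the point $\mathrm{prox}_{\eta\phi_0}(v)=(v-\eta\mathbb 1)_+$. This proves (19). In particular, the gate creates no new nonzero entry while two entries are missing.

*The instance.* Choose $\omega\in[q/K,1/K)$ such that
$$(\kappa-1)(1-\omega)(1-K\omega)=4K\omega.\tag{20}$$
A root exists because the left side is at least $(\kappa-1)(1-q)^2=4q$ at $\omega=q/K$, and vanishes at $\omega=1/K$. By (20), we may define
$$\rho=\tfrac\beta2(1-\omega)-K\mu\omega=K\omega\big(\mu+\tfrac\beta2(1-\omega)\big)>0.\tag{21}$$
Fix $N\ge1$. The coordinates of $y$ are $p_n$ and $r_{n,l}$, for $0\le n\le N$ and $1\le l\le K$. Agent $k$ pairs $p_n$ with $r_{n,k}$ for each $n$. Set
$$g^*(y)=\rho\Big[-\frac{p_0}\omega+\sum_{n=0}^{N-1}\omega^n\phi(r_{n,1},\dots,r_{n,K},p_{n+1})+\omega^N\sum_l|r_{N,l}|\Big].$$
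The terms act on disjoint blocks of coordinates. Since $g^*$ is polyhedral and positively homogeneous, $g$ is the indicator function of a polyhedron.

*Release times.* At agent $k$, release $p_n$ at time $\pi_k^n$ and $r_{n,l}$ at time $\pi_l^n+\mathrm{dist}(l,k)$. Conditions (a) and (b) of Lemma 1 hold.

If $k$ is a holder, the triangle inequality shows that the minimum in (15) is attained at $s=k$. Thus $p_{n+1}$ is released at $k$ exactly when the last of the $r_{n,l}$ is. Each gate block is therefore either fully released or has at least two unreleased coordinates. In the second case, (19) keeps the unreleased coordinates at zero.

The coordinate $p_0$ is released at time zero, and the last block is only soft-thresholded. Hence (c) holds.

*The solution.* Consider the point $p_n=\omega^n$, $r_{n,l}=\omega^{n+1}$. By (6) and (21), the gradient of $\sum_kF_k$ at this point has entry $-\rho\omega^n$ at $r_{n,l}$ and entry $\rho\omega^{n-1}$ at $p_n$.

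Within each gate block all entries of the point are equal and positive, so $(1,\dots,1,-1)$ is a subgradient of $\phi$ there. Hence $g^*$ has a subgradient with entry $\rho\omega^n$ at $r_{n,l}$ and entry $-\rho\omega^{n-1}$ at $p_n$. The two vectors cancel, so this point is $y^\star$. Its norm, and that of $w^\star$, is bounded independently of $N$.

By Lemma 1, the error of agent $k$ in round $\pi_k^N-1$ is at least $(\underline\sigma/\delta)\omega^N$. Letting $N\to\infty$ shows that (4) forces
$$\tau\ge\frac{\Lambda}{\log(1/\omega)}\ge\frac{\Lambda}{\log(K/q)} .$$
This is the lower bound in (16). ∎
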